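# A Universal Mann Iteration: Convergence in Density for All Quadratic Network Aggregative Games and All Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study populations in which each agent responds optimally to a weighted average of its past observations, with weights fixed before play begins. Known convergence guarantees for such rules rely on structure such as nonexpansiveness, monotonicity or a potential. We prove that one array of weights works without it. For every Lipschitz self-mapping of a finite-dimensional compact convex set, the Mann iteration with these weights approaches the set of fixed points along a set of times of density one. This gives a single distributed update rule for quadratic network aggregative games with compact convex constraints, and for the associated approximate mean field control problem. Its convergence requires no condition on the coupling matrix or on the row-stochastic network. The same weights make the beliefs of fictitious play approach the Nash equilibria, in the same sense, in every finite game with ties broken by a fixed order. We also show that, for Lipschitz mappings, the exceptional times cannot be removed. The weights come from a compactness argument and use unbounded memory, and we obtain no explicit convergence rate.

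## I. Introduction

A basic way to coordinate selfish agents is to let each of them optimize against a reference signal, and to update the reference by averaging what has been observed. Parise, Grammatico, Gentile and Lygeros [1] developed this approach for *Network Aggregative* (NA) games, where each agent is affected by an average of its neighbors' strategies. They also used it to solve *Mean Field* (MF) control problems without a coordinator. In their analysis, passing from the Picard–Banach iteration to the Krasnoselskij and Mann iterations enlarges the class of games that can be handled. Each case still needs one condition on the costs and one on the network. Later analyses, such as [2], [3], also impose structural conditions.

This raises the question of how far averaging can go. The general form of the method is due to Mann [4], who allowed any triangular array of convex weights and proved convergence of Cesàro averaging on an interval with a unique fixed point. Richer memory is known to help: Ishikawa's two-step rule [5] handles Lipschitz pseudocontractions, for which one-step rules can fail [6]. In game theory, the corresponding rule is fictitious play. It converges in two-player zero-sum games [7] and in identical-interest games [8], but not in general [9].

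For unrestricted games, the evidence has been mostly negative. Broad classes of time-invariant dynamics cannot lead to Nash equilibrium [10], [11]; see [12] for the computational side. A linear filter can be tuned to stabilize an equilibrium of a given game, but no filter in the class studied in [13] works for all games. Procedures that do succeed without structure rely on a test or on a solver. Regret testing searches at random and stays put when the measured regret is small [14], [15]. Calibrated learning gives approximate Nash play most of the time, but its forecaster solves a fixed point problem in each period [16], [17].

Here we show that averaging alone is enough. One array of convex weights, independent of the game, the network and the dimension, keeps the population near equilibrium at almost all times. No agent measures a residual, compares two references or adapts a weight. To our knowledge, no fixed averaging rule was known to work for all Lipschitz mappings, even in the plane.

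The paper is arranged as follows.

- Section II gives two examples in which the classical rules fail.
- Section III recalls the setting of [1] and defines averaging rules.
- Section IV states the universal convergence theorems and shows that exceptional times are unavoidable.
- Section V applies them to NA games, MF control and network design.

Section VI lists open questions. Appendix A collects background facts, Appendix B contains the proofs, and Appendix C discusses the computation of the weights.

### Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The closed unit ball is $\mathbb B$, the coordinate vectors are $e_i$, and $\mathrm{Proj}_K$ is the projection onto $K$. The simplex of probability vectors $(\lambda_0,\dots,\lambda_p)$ is $\Delta_p$, and $d\lambda$ is its uniform probability measure. All constraint sets are nonempty.

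A sequence $(z_k)$ *approaches a set $F$ in density* if $\operatorname{dist}(z_k,F)\to0$ along a set of indices of asymptotic density one.

## II. The limits of classical averaging: Two motivating examples

### A. Opinions on two coupled topics

Two agents hold opinions in the unit disc of $\mathbb R^2$, and each observes the opinion $\sigma$ of the other. Each minimizes
$$\|x\|^2-2(G\sigma)^\top x,\qquad G=\begin{bmatrix}2&-1\\1&2\end{bmatrix}.$$
The optimal response to a reference $z$ is $x^\star(z)=\mathrm{Proj}_{\mathbb B}(Gz)$. It turns every nonzero vector by the angle $\arctan(1/2)$, so the origin is the only Nash equilibrium.

Suppose that both agents start from $z_0\ne0$ and use $z_{k+1}=(1-\alpha_k)z_k+\alpha_kx^\star(z_k)$, with any steps $\alpha_k\in[0,1]$. The component of $x^\star(z)$ along $z$ is $\min\{2\|z\|,2/\sqrt5\}$. Hence $\|z_k\|\ge\min\{\|z_0\|,2/\sqrt5\}$ for all $k$, and all three iterations considered in [1] fail.

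### B. Fictitious play

In fictitious play, each player chooses a pure best reply to the uniform average of the others' past actions. In Shapley's $3\times3$ game [9], these averages can cycle and stay away from the unique equilibrium. We will see that the failure is due to the choice of weights, and that one nonuniform choice repairs it in all finite games at once.

## III. Game setting and previous work

### A. Network aggregative and mean field games

There are $N$ agents, linked by a weighted adjacency matrix $P$. After $\nu\ge1$ communication rounds, agent $i$ observes $\sigma^i=\sum_jP^\nu_{ij}x^j$.

**Assumption 1 (Game setting of [1]).** The matrix $P$ is nonnegative and row stochastic. Agent $i$ has a compact convex set $\mathcal X^i\subset\mathbb R^n$ and the cost
$$J^i(x,\sigma)=q_ix^\top Qx+2(C\sigma+c_i)^\top x,$$
where $q_i>0$, $Q\succ0$, $C\in\mathbb R^{n\times n}$ and $c_i\in\mathbb R^n$. □

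A profile is an *NA Nash equilibrium* if no agent can lower $J^i(x^i,\sigma^i)$ by changing its own strategy. It is an *MF $\varepsilon$-Nash equilibrium* if no agent can gain more than $\varepsilon$ when every $\sigma^i$ is replaced by $\bar\sigma=\frac1N\sum_jx^j$.

The optimal response and the aggregation mapping are
$$x^{i\star}(z)=\arg\min_{x\in\mathcal X^i}J^i(x,z),\qquad [\boldsymbol{\mathcal A}_\nu(\boldsymbol z)]^i=\sum_jP^\nu_{ij}x^{j\star}(z^j).$$
Theorem 3 of [1] finds a fixed point of $\boldsymbol{\mathcal A}_\nu$ in two regimes. The first requires $\|P\|\le1$ and $\left[\begin{smallmatrix}q_iQ&-C\\-C^\top&q_iQ\end{smallmatrix}\right]\succeq0$ for all $i$. The second requires $P=P^\top$, an even $\nu$, and either $C\succ0$ or $-q_iQ\preceq C\prec0$ for all $i$.

### B. Averaging rules

**Definition 1 (Mann matrix [4]).** A Mann matrix is an array $A=(a_{kj})_{0\le j\le k}$ of nonnegative numbers whose rows sum to one. For a convex set $K$, a mapping $f:K\to K$ and $y_0\in K$, it generates
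$$z_k=\sum_{j=0}^ka_{kj}y_j,\qquad y_{k+1}=f(z_k).\tag{1}$$
□

**Definition 2 (Scheme).** A scheme is a finite formal expression built from a variable $x$ by two operations: applying the symbol $f$, and taking convex combinations with fixed coefficients. Its value is written $\tau^f(x)$. Schemes in several variables are defined in the same way. □

For example, $\frac12x+\frac12f\big(\frac13x+\frac23f(x)\big)$ is a scheme.

## IV. Universal schemes and fixed point convergence

### A. A finite universal list

The core result is that a list of schemes, chosen without seeing $f$, produces approximate fixed points in almost all of its entries.

**Theorem 1.** For all $d\in\mathbb N$, $L>0$ and $\varepsilon>0$, there are schemes $\tau_1,\dots,\tau_J$ with the following property. For every compact convex Euclidean set $K$ of dimension at most $d$, every $L$-Lipschitz $f:K\to K$ and every $x\in K$,
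$$\frac1J\sum_{j=1}^J\big\|f(\tau_j^f(x))-\tau_j^f(x)\big\|\le\varepsilon\operatorname{diam}K.$$
□

A fine grid contains an approximate fixed point, but a comparison is needed to pick it out. In Theorem 1, most entries are already good, and the only nonlinear operation is the unknown mapping itself.

**Remark 1.** One cannot take $J=1$. For $f_c(x)=\mathrm{Proj}_{[-1,1]}(3x+c)$, the value $\tau^{f_c}(0)$ is continuous in $c$. A uniformly small residual would keep it near $-1$ for $c\in[-3,0]$ and near $1$ for $c\in[0,3]$, which is impossible.

The proof classifies $f$ by the Jacobians that smoothed schemes can produce. There are four cases.

- If the Jacobians share an invariant subspace, the problem splits into two of lower dimension.
- If they are bounded, an anchored iteration in the style of Halpern [18] works. The argument adapts the device of Earle and Hamilton [19].
- If they lie in a pointed cone, a flow with a random anchor works. This parallels Hirsch's generic convergence theorem [20], although we give a direct estimate.
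- Otherwise, schemes can imitate every continuous mapping at small scale, much as a neural network does with a nonlinear activation [21]. We then build logic gates out of $f$ and use them to reduce a whole neighborhood of mappings to one application of Brouwer's theorem.

The cases can be combined without knowing which one applies, because no scheme moves a point that is already fixed.

### B. One matrix for all games

For a finite game, let $K$ be the set of mixed strategy profiles. Let $f(z)$ be the profile of pure best replies to $z$, with ties broken by a fixed order of each player's actions. Then (1) is fictitious play with weights $A$, prior $y_0$ and beliefs $z_k$.

**Theorem 2.** There is one Mann matrix $A$ for which both of the following hold, from every initial point.

1. For every compact convex $K\subset\mathbb R^d$ and every $L$-Lipschitz $f:K\to K$,
$$\frac1T\sum_{k<T}\|f(z_k)-z_k\|\le\delta_{d,L}(T)\operatorname{diam}K,$$
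where $\delta_{d,L}$ depends only on $(d,L)$ and tends to zero as $T\to\infty$. In particular, $(z_k)$ approaches the fixed points of $f$ in density.
2. In every finite game, with any number of players and ties broken by a fixed order, the beliefs $(z_k)$ approach the mixed Nash equilibria in density.

Moreover:

3. There is one probability distribution on Mann matrices such that, for every continuous self-mapping of a finite-dimensional compact convex set and every initial point, $(z_k)$ almost surely approaches the fixed points in density. □

If there are several equilibria, the iterates may move among them. The weights depend on time and the equilibria need not be stable, so there is no conflict with [10], [11], [13].

### C. Exceptional times are necessary

Convergence in density in part 1 cannot be replaced by ordinary convergence.

**Theorem 3.** For every Mann matrix, there are a Lipschitz self-mapping of a planar disc with a unique fixed point, and an initial point, such that $(z_k)$ does not converge to the fixed point. □

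## V. Network applications

### A. Distributed Nash equilibrium seeking

The weights are scalars, so each agent can apply them to its own history.

> **Algorithm 1 (Update rule with universal memory).**
>
> Each agent $i$ chooses any $y^i_0\in\mathbb R^n$. With $A$ from Theorem 2, it repeats for $k=0,1,\dots$:
>
> *Averaging:* $z^i_k\leftarrow\sum_{j\le k}a_{kj}y^i_j$.
>
> *Optimization:* $x^i_k\leftarrow x^{i\star}(z^i_k)$.
>
> *Communication ($\nu$ rounds):* $y^i_{k+1}\leftarrow\sum_lP^\nu_{il}x^l_k$.

The agents share a clock and the matrix $A$. They need no information about the population size or the other agents' costs and constraints.

**Corollary 1.** Under Assumption 1, the references in Algorithm 1 approach the fixed points of $\boldsymbol{\mathcal A}_\nu$ in density. If $P^\nu_{ii}=0$ for all $i$, the strategies approach the NA Nash equilibria in density. □

As in [1], the diagonal condition serves only to identify fixed points with Nash equilibria. The network may be directed, and $C$ may be nonsymmetric and arbitrarily large. The quadratic form of the costs is used only to make the responses Lipschitz.

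### B. Mean field control with local communication

**Corollary 2.** Let Assumption 1 hold, and let $D$ bound the norms of all feasible strategies. At step $k$ of Algorithm 1, the strategies form an MF $(\varepsilon_{N,\nu}+\epsilon_k)$-Nash equilibrium, where $\epsilon_k\to0$ in density and
$$\varepsilon_{N,\nu}=4\|C\|D^2\Big(\tfrac1N+\big\|P^\nu-\tfrac1N\mathbf 1\mathbf 1^\top\big\|_\infty\Big).$$
□

For a primitive doubly stochastic $P$, the second term vanishes as $\nu\to\infty$. The accuracy has the same form as in [1, proof of Theorem 2], and it is now attained for every $C$.

### C. Moving the memory into the network

The outlook of [1] suggests designing networks to obtain a desired collective behavior. The matrix $A$ is itself such a network.

Take $B$ agents as in Assumption 1, with MF aggregation mapping $\mathcal A(z)=\frac1B\sum_bx^{b\star}(z)$. Let groups $1,\dots,M$ be copies of this population, and let group $0$ consist of $B$ agents whose only strategy is $y_0$. Each member of group $k+1$ gives weight $a_{kj}/B$ to each member of group $j\le k$.

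**Corollary 3.** On this directed network, memoryless best response dynamics reach the unique NA Nash equilibrium in finitely many steps. At this equilibrium, the average distance from the signals of groups $1,\dots,M$ to the fixed points of $\mathcal A$ tends to zero as $M\to\infty$. □

## VI. Conclusion and Outlook

Once general weights and a density-zero set of exceptional times are allowed, averaged optimal responses need none of the structural conditions usually placed on quadratic NA games.

The result is qualitative. General Lipschitz fixed point problems require exponentially many evaluations in the worst case [22], so universal lists must be expensive. Explicit weights and explicit bounds would be valuable. We also leave open whether one deterministic matrix handles all continuous mappings, and whether Theorem 3 holds within the quadratic class of Assumption 1.

## Appendix A

We use the following standard facts.

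**(F1)** Schemes are closed under substitution and convex combination, and commute with affine changes of coordinates. Their values depend continuously on $x$, on their coefficients, and on the continuous mapping $f$ in the uniform norm. If $f(x)=x$, then $\tau^f(x)=x$ for every $\tau$. Each statement follows by induction on the expression.

**(F2)** A bounded nonnegative sequence tends to zero in density if and only if its Cesàro means tend to zero (Koopman–von Neumann).

**(F3)** A unital subalgebra of $\mathbb R^{d\times d}$ with no nontrivial invariant subspace either equals $\mathbb R^{d\times d}$ or commutes with a matrix whose square is $-I$ (the real form of Burnside's theorem). The only two-sided ideals of $\mathbb R^{d\times d}$ are zero and the whole algebra.

**(F4)** For all $p,m$ and $\eta>0$, there is a finite list of points of $\Delta_p$ with the following property. For every subset defined by at most $m$ strict or weak polynomial inequalities of degree at most $m$, the fraction of listed points in the subset is within $\eta$ of its measure. These subsets have finite VC dimension, so this follows from the uniform law of large numbers [23], [24].

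## Appendix B

### Proof of Theorem 1 (Universal list)

We fix $L$ and use induction on $d$, the case $d=0$ being trivial. After an isometry and a rescaling, we may assume that $K\subset\mathbb B\subset\mathbb R^d$ has diameter one. We extend $f$ to $\mathbb B$ by $f\circ\mathrm{Proj}_K$, which changes no scheme value on $K$.

Let $\mathcal I$ be the compact metric space of *instances* $\omega=(f,x)$, where $f:\mathbb B\to\mathbb B$ is $L$-Lipschitz and $x\in\mathbb B$. Put
$$\tau(\omega)=\tau^f(x),\qquad r_\tau(\omega)=\|f(\tau(\omega))-\tau(\omega)\|.$$
We need a list whose average residual is at most $\varepsilon$ on $\mathcal I$.

Call a Borel set $E\subset\mathcal I$ *solvable* if $\inf_\tau\int r_\tau\,d\rho=0$ for every Borel probability measure $\rho$ concentrated on $E$.

**Lemma 1 (Gluing).** If $\mathcal I$ is a countable union of solvable sets, then the required list exists. □

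*Proof.* We first show that $\mathcal I$ is solvable. Each scheme acts continuously on $\mathcal I$ by $(f,x)\mapsto(f,\tau^f(x))$, and hence acts on measures. Given $\rho$, let $\mathcal O$ be the weak closure of its images. This set is compact and invariant under all schemes.

The set $Z=\{(f,x):f(x)=x\}$ is closed. Its mass is therefore upper semicontinuous and attains its maximum on $\mathcal O$ at some $\rho^*$.

Suppose that $\rho^*(Z)<1$. Some solvable $E$ then has $\rho^*(E\setminus Z)>0$. Choose schemes with $\int_Er_{\tau_k}d\rho^*\to0$. By (F1), $r_{\tau_k}=0$ on $Z$. Let $\rho'\in\mathcal O$ be a limit point of the images of $\rho^*$ under $\tau_k$. For every $\delta>0$, the portmanteau theorem gives
$$\rho'\{(f,x):\|f(x)-x\|\le\delta\}\ge\rho^*(Z\cup E).$$
Thus $\rho'(Z)>\rho^*(Z)$, a contradiction. So $\rho^*(Z)=1$, which gives $\inf_\tau\int r_\tau d\rho=0$.

Now suppose that the convex hull of the functions $r_\tau$ misses the open convex set $\{\phi\in C(\mathcal I):\max\phi<\varepsilon\}$. A functional separating them is positive, since the latter set is stable under subtracting nonnegative functions. After normalization, it is a probability measure $\rho$ with $\int r_\tau d\rho\ge\varepsilon$ for all $\tau$, which is impossible. Hence some finite convex combination of the $r_\tau$ is everywhere below $\varepsilon$. We make its weights rational and repeat schemes accordingly. ∎

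It remains to construct the countable cover. We will use the following criterion.

**Lemma 2 (Solvability criterion).** For $j,k\in\mathbb N$, let $\phi_{j,k}$ be an average of functions $r_\tau$, either over a finite list or over schemes whose coefficients depend continuously on a point of a simplex. Then
$$\Big\{\omega:\ \lim_{j\to\infty}\limsup_{k\to\infty}\phi_{j,k}(\omega)=0\Big\}$$
is solvable. □

*Proof.* The functions $\phi_{j,k}$ are continuous and bounded by $2$, so the set is Borel. Fubini's theorem and Fatou's lemma give $\inf_\tau\int r_\tau d\rho\le\int\limsup_k\phi_{j,k}\,d\rho$. Now let $j\to\infty$ and use dominated convergence. ∎

#### The Jacobians of an instance

Fix $\omega=(f,x)$. From now on, $K$ denotes the closure of $\{\tau(\omega)\}_\tau$. It is compact, convex and $f$-invariant, with diameter at most $2$.

Suppose that $K$ has nonempty interior. Choose a *frame*, that is, $d+1$ schemes with rational coefficients whose values at $\omega$ span a full-dimensional simplex $\Sigma$. There are only countably many possible frames. We move the origin to the barycenter of $\Sigma$, and fix $\beta\in(0,1)$ with $-\beta K\subset(1-\beta)K$.

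Let $\mathcal S_m$ be the uniform closure of the mappings
$$K^m\to K,\qquad (y_1,\dots,y_m)\mapsto\gamma^f(x,y_1,\dots,y_m),$$
where $\gamma$ is a scheme in $m+1$ variables. These sets are convex, closed under substitution, and contain all constants in $K$. Let $\mathcal S^\infty$ consist of the members of $\mathcal S_1$ that extend smoothly to $\mathbb R^d$.

Take a smooth probability density $\kappa$ with compact support in $\operatorname{int}K$. For $\eta\in(0,1)$, the mapping
$$f_\eta(y)=\int f((1-\eta)y+\eta c)\,\kappa(c)\,dc$$
belongs to $\mathcal S^\infty$, and $f_\eta\to f$ uniformly on $K$ as $\eta\to0$. Define
$$\mathcal M=\{Dg(0):g\in\mathcal S^\infty,\ g(0)=0\},\qquad \Gamma=\overline{\mathbb R_{\ge0}\mathcal M}.$$
Both sets are convex, closed under products, and contain $0$ and $I$.

If $g\in\mathcal S^\infty$, $t\in(0,1)$ and $a\in(1-t)K$, then
$$y\mapsto\beta\big(g(a+ty)-g(a)\big)\quad\text{belongs to }\mathcal S^\infty.\tag{2}$$
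Indeed, both the inner and the outer affine mapping are convex combinations of the identity and a constant in $K$. Thus $\beta t\,Dg(a)\in\mathcal M$. By continuity, $Dg(a)\in\Gamma$ for every $a\in K$.

**Lemma 3 (Classification).** At least one of the following holds.

- (a) There is a subspace $V$ with $0<\dim V<d$ such that $y-y'\in V$ implies $f(y)-f(y')\in V$ for $y,y'\in K$.
- (b) $\mathcal M$ is bounded.
- (c) Some linear functional $\ell$ satisfies $\ell(M)\ge\|M\|$ for all $M\in\Gamma$.
- (d) $\mathcal M=\mathbb R^{d\times d}$. □

*Proof.* Assume that (a) and (b) fail. If the algebra $\operatorname{span}\mathcal M$ had a nontrivial invariant subspace, integrating $Df_\eta$ along segments and letting $\eta\to0$ would give (a). If it commuted with a complex structure, all members of $\mathcal S^\infty$ would be holomorphic on $\operatorname{int}K$, and Cauchy's estimate would give (b). By (F3), $\operatorname{span}\mathcal M=\mathbb R^{d\times d}$.

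The subspace $\Gamma\cap(-\Gamma)$ is stable under multiplication by $\mathcal M$ on either side, so it is an ideal. If it is zero, the closed cone $\Gamma$ is pointed and (c) holds.

Otherwise $\Gamma=\mathbb R^{d\times d}$. The convex cone $\mathbb R_{\ge0}\mathcal M$ is then dense, hence the whole space, so $\mathcal M$ contains a ball of some radius $\epsilon$ about zero. For $M\in\mathcal M$, choose unit vectors $u,v$ with $u^\top Mv=\|M\|$. For any unit vectors $p,q$,
$$(\epsilon pu^\top)M(\epsilon vq^\top)=\epsilon^2\|M\|\,pq^\top\in\mathcal M.$$
Since $\mathcal M$ is unbounded and convex, (d) follows. ∎

**Lemma 4 (The first three cases).** Countably many solvable sets cover all instances for which $K$ has empty interior or one of (a), (b), (c) holds. □

*Proof. Empty interior and case (a).* Let $\mathcal L_j$ be the list given by the induction hypothesis for $(d-1,L,1/j)$. Let $\phi_{j,k}$ be the average residual of $\tau\circ\tau'$ over $\tau\in\mathcal L_j$ and $\tau'\in\mathcal L_k$. If $K$ has empty interior, then $\phi_{j,k}(\omega)\le2/j$.

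In case (a), let $\pi$ be the orthogonal projection onto $V^\perp$. The formula $\bar f(\pi y)=\pi f(y)$ defines a continuous self-mapping of $\pi K$. It is locally $L$-Lipschitz on the dense convex subset $\pi(\operatorname{int}K)$, and hence $L$-Lipschitz on $\pi K$. Also $\pi\circ\tau^f=\tau^{\bar f}\circ\pi$ for every scheme.

Let $\psi_j(y)$ be the average residual of $\mathcal L_j$ started at $y\in K$. If $\pi f(y)=\pi y$, the fiber $K\cap(y+V)$ is $f$-invariant and has dimension below $d$, so $\psi_j(y)\le2/j$. By continuity and compactness, there is a constant $C_j$ with
$$\psi_j(y)\le3/j+C_j\|\pi f(y)-\pi y\|\qquad(y\in K).$$
Applying the induction hypothesis to $\bar f$ gives $\phi_{j,k}(\omega)\le3/j+2C_j/k$. Lemma 2 applies.

*Case (b).* Fix $t=1/(j+1)$, and put $h=(1-t)f$ and $h_\eta=(1-t)f_\eta$. For $a\in K$, the mapping
$$y\mapsto(1-t+\beta t)f_\eta(y)-\beta tf_\eta(a)$$
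belongs to $\mathcal S^\infty$ by the choice of $\beta$. At $a$, it has value $h_\eta(a)$ and derivative $\xi Dh_\eta(a)$, where $\xi=1+\beta t/(1-t)>1$.

Composing such mappings along the orbit of $a$ shows that $\xi^kD(h_\eta^k)(a)$ is the derivative at $a$ of a member of $\mathcal S^\infty$. By (2), the Lipschitz constant of $h_\eta^k$ on $(1-t)K$ is at most
$$\xi^{-k}(\beta t)^{-1}\sup_{M\in\mathcal M}\|M\|.$$
Letting $\eta\to0$ gives the same bound for $h^k$. Hence $\|h^{k+1}(0)-h^k(0)\|\to0$, and the residual of $f$ at $h^k(0)$ has limit superior at most $2t$.

Since the origin is the barycenter of the frame, $h^k(0)$ is the value of a scheme depending only on $j$, $k$ and the frame. Lemma 2 gives one solvable set per frame.

*Case (c).* Fix $t=1/(j+1)$ and $T=t^{-2}$. For $c\in\Sigma$, consider
$$\dot y=(1-t)f_\eta(y)+tc-y,\qquad y(0)=0.\tag{3}$$
The solution stays in $K$, so $\|\dot y\|\le2$. Let $\Phi(T,s)$ be the transition matrix of the variational equation. The Peano–Baker series for $e^{T-s}\Phi(T,s)$ consists of integrals of products of matrices in $\Gamma$, so $\Phi(T,s)\in\Gamma$. Moreover,
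$$\dot y(T)=\Phi(T,s)\dot y(s),\qquad \partial_cy(T)=t\int_0^T\Phi(T,s)\,ds.$$
It follows that
$$T\|\dot y(T)\|\le2\int_0^T\ell(\Phi(T,s))\,ds=\frac2t\,\ell\big(\partial_cy(T)\big).$$
As $y(T)\in K$, the divergence theorem bounds the average of $\ell(\partial_cy(T))$ over $c\in\Sigma$ by a constant $C_1$ independent of $t$ and $\eta$. The average of $\|f_\eta(y(T))-y(T)\|$ is therefore at most $2(C_1+1)t$.

By Gronwall's inequality, the same bound holds with $f$ in place of $f_\eta$. Euler's method for that equation, with $k+T$ equal steps, is a scheme. It depends only on $j$, $k$, the frame and the barycentric coordinates of $c$, and it converges uniformly in $c$ as $k\to\infty$. Lemma 2 again gives one solvable set per frame. ∎

#### The fourth case

**Lemma 5 (Universality at small scale).** Suppose that (d) holds. Let $G:(\mathbb R^d)^m\to\mathbb R^d$ be continuous, and let $\epsilon,\varrho>0$. For every sufficiently small $s>0$, there is $g\in\mathcal S_m$ such that
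$$\|s^{-1}g(sy)-G(y)\|\le\epsilon\quad\text{whenever }\|y\|\le\varrho.$$
□

*Proof.* Let $\mathcal G$ be the class of continuous mappings, in any number of variables, that have this property for all $\epsilon,\varrho$. It is closed under substitution, convex combination and locally uniform limits. It contains constants and coordinate projections. By (d), it contains all linear self-mappings of $\mathbb R^d$, so it is closed under linear combination.

We next find a nonzero quadratic mapping in $\mathcal G$. Affine self-mappings of $K$ have bounded derivatives, so some member of $\mathcal S^\infty$ is not affine. By (2), there is $g\in\mathcal S^\infty$ with
$$g(y)=My+q(y)+O(\|y\|^3),$$
where $q\ne0$ is homogeneous quadratic. Choose $g_1\in\mathcal S^\infty$ with $g_1(0)=0$ and $Dg_1(0)=-M/2$. The mappings
$$\tfrac12\big(g(y/2)+g_1(y)\big),\qquad \tfrac12\big(g(y)/2+g_1(y)\big)$$
have zero linear part and different quadratic parts. One of them, say $b$, therefore satisfies $b(y)=p(y)+O(\|y\|^3)$ with $p\ne0$ homogeneous quadratic.

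By (d), there are $a\in\mathcal S^\infty$ and $C_2>0$ with $\|a(v)-2v\|\le C_2\|v\|^2$ on $K$. We claim that
$$\|a^k(v)-2^kv\|\le2C_2\|2^kv\|^2\quad\text{if }2C_2\|2^kv\|\le1.\tag{4}$$
By induction, $\|a^i(v)\|\le2^{i+1}\|v\|$ for $i<k$. The left side is then at most $\sum_{i<k}2^{k-1-i}C_24^{i+1}\|v\|^2$, which proves (4).

Write $1/s=\lambda2^k$ with $\lambda\in(1/2,1]$. By (4), $s^{-1}a^k(\lambda b(sy))=p(y)+O(s)$ uniformly on bounded sets. Thus $p\in\mathcal G$. Composing with linear mappings shows that $y\mapsto y_1^2e_1$ belongs to $\mathcal G$.

Finally, the scalar functions $\phi$ on $(\mathbb R^d)^m$ with $\phi e_1\in\mathcal G$ form a closed vector space. It contains the affine functions and is stable under squaring, so it contains all polynomials and hence all continuous functions. The other output coordinates follow by linear mappings. ∎

The next lemma turns approximations of one fixed accuracy into arbitrarily small residuals on one fixed neighborhood.

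**Lemma 6 (A solvable neighborhood).** Every instance $\omega_0$ satisfying (d) has a solvable neighborhood in $\mathcal I$. □

*Proof. Step 1: robust gates.* Put $\theta=1/(100d)$. The $100$-Lipschitz mappings $\mathbb B^2\to\mathbb B$ have a finite $\theta/4$-net $\{G_i\}$. Apply Lemma 5 to continuous extensions of $(1-\theta/4)G_i$. We obtain a common scale $s$ with $s\mathbb B\subset\Sigma$, and schemes $\gamma_i$ that realize these mappings at $\omega_0$, at scale $s$, with error strictly below $\theta/4$.

Let $\tau_0,\dots,\tau_d$ be the frame. For $\omega=(f,x)$ near $\omega_0$, let $T_\omega$ be the invertible affine mapping that sends $\tau_j(\omega_0)/s$ to $\tau_j(\omega)$ for all $j$. By continuity, the mappings
$$(y,y')\mapsto T_\omega^{-1}\gamma_i^f(x,T_\omega y,T_\omega y')$$
satisfy the same error bounds on $\mathbb B^2$ for all $\omega$ in a compact neighborhood $\Omega$ of $\omega_0$. In particular, they take values in $\mathbb B$. We show that $\Omega$ is solvable.

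Let $R$ be the set of functions $\omega\mapsto T_\omega^{-1}\tau(\omega)$ on $\Omega$, where $\tau$ ranges over all schemes. They are continuous and bounded by a common constant $D_0\ge1$. The set $R$ is convex. It contains every constant in $\mathbb B$ exactly, because such a constant comes from a convex combination of the frame.

Let $R_1$ consist of the $\mathbb B$-valued members of $R$. For every $100$-Lipschitz $G:\mathbb B^2\to\mathbb B$, we now have a *gate* $g_\omega:\mathbb B^2\to\mathbb B$, within $\theta$ of $G$ for all $\omega\in\Omega$, such that
$$u,u'\in R_1\quad\Longrightarrow\quad\big(\omega\mapsto g_\omega(u(\omega),u'(\omega))\big)\in R_1.$$
Setting $u'=0$ gives gates with one input.

*Step 2: separating two instances.* Say that $u$ is *on* at $\omega$ if $\|u(\omega)\|>3/4$, and *off* if $\|u(\omega)\|<1/4$. Suppose that some member of $R$ takes different values at $\omega$ and $\omega'$. We claim that some member of $R_1$ is on at $\omega$ and off at $\omega'$.

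Since $R/D_0\subset R_1$, the number $\delta=\sup_{u\in R_1}\|u(\omega)-u(\omega')\|$ is positive. Choose $u\in R_1$ attaining at least $\delta/2$, and put $v=(u(\omega)-u(\omega'))/4$, so that $\delta\le8\|v\|$. For $\|c\|\le1/2$, the function
$$u_c=\frac14u+\frac34\cdot\frac{4c-u(\omega')}{3}$$
lies in $R_1$, with $u_c(\omega')=c$ and $u_c(\omega)=c+v$.

Use the gate for $G(y)=\min\{1,100\|y\|\}e_1$. Applying it to $u_c$ and to the constant $c$ gives
$$\|g_\omega(c+v)-g_\omega(c)\|\le\|g_\omega(c+v)-g_{\omega'}(c)\|+\|g_{\omega'}(c)-g_\omega(c)\|\le2\delta\le16\|v\|.$$
If $\|v\|\le1/100$, choose an integer $k$ with $1/100\le k\|v\|\le2/100$. Summing over $c=0,v,\dots,(k-1)v$ yields $\|g_\omega(kv)-g_\omega(0)\|\le0.32$. But this quantity is at least $1-2\theta$, a contradiction. Hence $\|v\|>1/100$, and the gate applied to $u_0$ proves the claim.

*Step 3: separating compact sets.* Let $E,E'\subset\Omega$ be compact, and suppose that $R$ distinguishes each point of $E$ from each point of $E'$. We claim that some member of $R_1$ is on throughout $E$ and off throughout $E'$.

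Put $\chi(y)=\mathrm{Proj}_{[0,1]}(2\|y\|-1/2)$. The gate for $\min\{\chi(y),\chi(y')\}e_1$ acts as AND: it is off if either input is off, and on if both are on. The gate with the maximum acts as OR.

Being on or off is an open condition. For fixed $\omega\in E$, Step 2 and compactness give finitely many functions, all on at $\omega$, whose off-sets cover $E'$. Their AND is on near $\omega$ and off throughout $E'$. The on-sets of finitely many such functions cover $E$, and their OR proves the claim.

*Step 4: all small corrections are available.* Fix a Borel probability measure $\rho$ on $\Omega$. Let $\mathcal B$ be the $\sigma$-algebra generated by $R$, and let $\bar R$ be the closure of $R$ in $L^2(\Omega,\mathcal B,\rho;\mathbb R^d)$. We claim that
$$w\in\bar R\quad\text{for every }\mathcal B\text{-measurable }w\text{ with }\|w\|\le\tfrac1{2d}\text{ a.e.}\tag{5}$$

Let $h$ be $\mathcal B$-measurable and square integrable, and fix a coordinate $i$. Choose compact subsets $E$ of $\{h_i>0\}$ and $E'$ of $\{h_i\le0\}$ whose union has measure close to one. Since $\{h_i>0\}\in\mathcal B$, the family $R$ distinguishes each point of $E$ from each point of $E'$.

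Apply Step 3, followed by the gate for $(2\chi(y)-1)e_i$. The result lies in $R_1$, within $\theta$ of $e_i$ on $E$ and within $\theta$ of $-e_i$ on $E'$. Letting the omitted measure tend to zero gives
$$\sup_{u\in R}\int h^\top u\,d\rho\ge\int|h_i|\,d\rho-\theta\int\|h\|\,d\rho.$$
Averaging over $i$ bounds the supremum below by $\frac1{2d}\int\|h\|d\rho$, which is at least $\int h^\top w\,d\rho$. Thus no hyperplane separates $w$ from the closed convex set $\bar R$, and (5) follows.

*Step 5: reduction to Brouwer's theorem.* Put $F_\omega=T_\omega^{-1}\circ f\circ\mathrm{Proj}_{\mathbb B}\circ T_\omega$ and $(\mathcal Nu)(\omega)=F_\omega(u(\omega))$. The operator $\mathcal N$ preserves $R$ and is Lipschitz in $L^2(\rho)$, so it preserves $\bar R$.

Fix $t\in(0,1)$. By compactness, there are continuous mappings $H_1,\dots,H_p$ such that every $F_\omega$ is within $t/(2d)$ of one of them on $D_0\mathbb B$. Let $E_j$ be the set of $\omega$ for which $j$ is the first index satisfying
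$$\|(\mathcal Nu)(\omega)-H_j(u(\omega))\|\le\frac t{2d}\quad\text{for all }u\in R.\tag{6}$$
It suffices to test (6) on schemes with rational coefficients, so these sets form a $\mathcal B$-measurable partition. We discard its null cells. For each $u\in\bar R$, inequality (6) holds almost everywhere on $E_j$.

The finite-dimensional set
$$Y=\Big\{(y_j)_j:\ \sum_jy_j\mathbf 1_{E_j}\in\bar R\Big\}$$
is compact and convex, and contains zero. If $u=\sum_jy_j\mathbf 1_{E_j}\in\bar R$, then (6) gives
$$\sum_j(1-t)H_j(y_j)\mathbf 1_{E_j}=(1-t)\mathcal Nu+tw,$$
where $w$ is $\mathcal B$-measurable and $\|w\|\le1/(2d)$. By (5), the right side lies in $\bar R$. Thus $(y_j)_j\mapsto((1-t)H_j(y_j))_j$ maps $Y$ into itself.

Brouwer's theorem yields $u\in\bar R$ with $u=(1-t)\mathcal Nu+tw$, so $\|\mathcal Nu-u\|\le t(D_0+1)$ almost everywhere. Approximating $u$ by members of $R$, we obtain
$$\inf_\tau\int r_\tau\,d\rho\le t(D_0+1)\max_{\omega\in\Omega}\|DT_\omega\|.$$
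The neighborhood $\Omega$ does not depend on $t$, so the infimum is zero. ∎

Since $\mathcal I$ is a separable metric space, countably many of the neighborhoods from Lemma 6 cover all instances satisfying (d). Lemmas 3 and 4 cover the remaining instances. Lemma 1 completes the induction and proves Theorem 1. ∎

### Proof of Theorem 2 (Universal Mann matrix)

By translation and scaling, assume that $0\in K$ and $\operatorname{diam}K=1$.

*Construction.* We divide time into stages $m=2,3,\dots$, each consisting of a *working phase* followed by a *replay phase*. Let $v_0=y_0$, and let $v_1,v_2,\dots$ list the values of $f$ obtained in working phases. Suppose that $v_0,\dots,v_p$ are available at the start of stage $m$. Put
$$t=1/m,\qquad L_m=m^2(p+1),\qquad c(\lambda)=\sum_{l=0}^p\lambda_lv_l.$$

Take the list $\tau_1,\dots,\tau_J$ of Theorem 1 for $(m,L_m,1/m)$. Choose $\eta\in(0,1/m]$ so small that, for any $L_m$-Lipschitz mapping, errors of size $\eta$ in its evaluations change each output of the list by at most $1/(m(1+L_m))$. Take nodes $\lambda^1,\dots,\lambda^I$ from (F4) with accuracy $\eta/m$, and define
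$$\hat f_m(x)=\frac1I\sum_if\big((1-t)x+tc(\lambda^i)\big),\qquad \tilde f_m(x)=\int_{\Delta_p}f\big((1-t)x+tc(\lambda)\big)\,d\lambda.$$

The working phase computes $w_j=\tau_j^{\hat f_m}(y_0)$ and $\hat f_m(w_j)$ for all $j$, using one evaluation of $f$ per time step. The replay phase sets $z_k$ equal to $w_1,\dots,w_J$ in turn, for a whole number of cycles. We make it at least $m$ times as long as the next working phase and one cycle of the next replay phase together. This is not circular, since working phases ignore the values obtained during replay.

Every point at which $f$ is evaluated is a convex combination of $y_0$ and earlier values, with coefficients independent of $f$. The construction therefore defines a Mann matrix. Among the first $T$ steps, only $o(T)$ lie outside completed replay cycles. Consequently, for every bounded $\psi\ge0$ on $K$,
$$\frac1J\sum_j\psi(w_j)\xrightarrow[m\to\infty]{}0\quad\Longrightarrow\quad\frac1T\sum_{k<T}\psi(z_k)\xrightarrow[T\to\infty]{}0.\tag{7}$$

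*Part 1.* If $f$ is $L$-Lipschitz, then $\hat f_m$ is an $L$-Lipschitz self-mapping of $K$ within $L/m$ of $f$. For $m\ge\max\{d,L\}$, Theorem 1 gives
$$\frac1J\sum_j\|f(w_j)-w_j\|\le\frac{1+L}m.$$
All residuals are at most one, so the convergence in (7) is uniform for fixed $(d,L)$. The last claim follows from (F2) and compactness.

*An estimate for Borel mappings.* Let $f$ be Borel, and suppose that:

(∗) for all large $m$, every value of $\hat f_m$ computed in stage $m$ is within $\eta$ of the corresponding value of $\tilde f_m$.

We show that $(z_k)$ approaches in density the set
$$F^*=\big\{z\in K:\ z\in\overline{\operatorname{conv}}\,f\big(K\cap(z+\delta\mathbb B)\big)\text{ for all }\delta>0\big\}.$$

Let $H$ be the affine hull of all the $v_l$, and put $K'=K\cap H$. Finitely many $v_l$ span $H$. Hence there is $C_0$ such that, for all large $m$ and all $x,x'\in K'$,
$$(1-t)(x'-x)=t\sum_{l=0}^pb_lv_l,\qquad\sum_lb_l=0,\qquad\|b\|_1\le C_0m\|x-x'\|$$
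for some $b$. Replacing $x$ by $x'$ in the definition of $\tilde f_m$ thus amounts to translating $\Delta_p$ by $b$. The overlap of $\Delta_p$ with this translate has measure $\max\{0,1-\|b\|_1/2\}^p\ge1-p\|b\|_1/2$. So $\tilde f_m$ is $C_0mp$-Lipschitz on $K'$.

For large $m$, Theorem 1 therefore applies to $g=\mathrm{Proj}_{K'}\circ\tilde f_m$ on $K'$. All arguments and values of $\hat f_m$ used in the stage lie in $K'$. By (∗) and nonexpansiveness of the projection, each such value is within $\eta$ of the corresponding value of $g$. The choice of $\eta$ gives $\frac1J\sum_j\|g(w_j)-w_j\|\le2/m$. Since $\hat f_m(w_j)$ is also computed, $\|g(w_j)-\tilde f_m(w_j)\|\le2\eta$. Hence
$$\frac1J\sum_j\|\tilde f_m(w_j)-w_j\|\le\frac4m.\tag{8}$$

Now $\tilde f_m(w)\in\overline{\operatorname{conv}}\,f(K\cap(w+m^{-1}\mathbb B))$. So if $\|\tilde f_m(w^{(m)})-w^{(m)}\|\to0$, every limit point of $w^{(m)}$ lies in $F^*$. By (8), Markov's inequality and compactness, $\frac1J\sum_j\operatorname{dist}(w_j,F^*)\to0$. The claim follows from (7) and (F2).

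*Part 2.* Fix a pure profile. The set of $\lambda$ for which $f((1-t)x+tc(\lambda))$ equals this profile is defined by polynomial inequalities whose number and degrees are bounded in terms of the size of the game. For large $m$, (F4) applies to each such set, and there are at most $m$ pure profiles. Thus (∗) holds.

Every pure best reply to a profile sufficiently close to $z$ is also a best reply to $z$. Therefore, at $z\in F^*$, each player's mixed strategy is supported on best replies, and $z$ is a Nash equilibrium.

*Part 3.* Use fresh independent uniform nodes at each evaluation of $\hat f_m$. Conditionally on the past, Chebyshev's inequality bounds the probability of an error above $\eta$ by $1/(I\eta^2)$. Choose $I$ so large that the probability of any such error in stage $m$ is at most $2^{-m}$. By the Borel–Cantelli lemma, (∗) holds almost surely. For continuous $f$, the set $F^*$ is the set of fixed points. ∎

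### Proof of Theorem 3 (Exceptional times)

Identify $\mathbb R^2$ with $\mathbb C$, let $K=2\mathbb B$, and fix $y_0\in K$. Let $\psi$ equal $0$ on $[0,1/8]$, equal $\pi/2$ on $[1/4,2]$, and be linear in between. Put
$$f_0(z)=\mathrm{Proj}_{\mathbb B}\big(2e^{\mathrm i\psi(|z|)}z\big).$$
Its only fixed point is $0$, and $f_0(z)=2z$ for $|z|\le1/8$.

Let $\mathcal U$ be a small open ball about zero in the Banach space of real Lipschitz functions on $K$. For $h\in\mathcal U$, the mapping $f_0+h$ sends $K$ into itself, and all its fixed points satisfy $|z|<1/8$. Its unique fixed point $p_h$ is therefore the real solution of $p+h(p)=0$. The left side is increasing in $p$. So adding to $h$ a small nonnegative function that is positive at $p_h$ strictly decreases $p_h$.

Suppose that $z_k\to p_h$ for every $h\in\mathcal U$. By Baire's theorem, there are an index $k_0$ and a nonempty open $\mathcal V\subset\mathcal U$ such that $|z_k|\le1/8$ for all $k\ge k_0$ and $h\in\mathcal V$.

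Put $\chi_0=1$ and $\chi_j=\operatorname{dist}(\cdot,\{z_0,\dots,z_{j-1}\})$. Adding $\delta\chi_j$ to $h$ leaves $y_0,\dots,y_j$ and $z_0,\dots,z_j$ unchanged. If $j$ is the first index with $z_j=p_h$, a small $\delta>0$ makes the new fixed point different from all of $z_0,\dots,z_j$. After finitely many such changes, we have $h\in\mathcal V$ with $\chi_{k_0}(p_h)>0$.

Take $h'=h+\delta\chi_{k_0}\in\mathcal V$ with $\delta>0$. Then $p_{h'}<p_h$, and the two runs have $y'_j=y_j$ for $j\le k_0$. Let $k\ge k_0$, and suppose that $y'_j-y_j$ is real and nonnegative for all $j\le k$. Then so is $z'_k-z_k$. Since $h$ has Lipschitz constant below one,
$$y'_{k+1}-y_{k+1}=2(z'_k-z_k)+h(z'_k)-h(z_k)+\delta\chi_{k_0}(z'_k)\ge0.$$
By induction, $z'_k-z_k\ge0$ for all $k$. In the limit, $p_{h'}\ge p_h$, a contradiction. ∎

### Proof of Corollaries 1–3 (Network applications)

*Corollary 1.* The response $x^{i\star}(z)$ is the projection of $-(q_iQ)^{-1}(Cz+c_i)$ onto $\mathcal X^i$ in the norm defined by $Q$. Thus $\boldsymbol{\mathcal A}_\nu$ is Lipschitz and has bounded range. Algorithm 1 is iteration (1) for this mapping, on any closed ball containing its range and the initial vector. Theorem 2 gives the first claim.

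If $P^\nu_{ii}=0$, then $\sigma^i$ does not depend on $x^i$. The optimal responses to a fixed point therefore form an NA Nash equilibrium, as in [1, Theorem 1]. The second claim follows by continuity.

*Corollary 2.* Put $r_k=\|\boldsymbol{\mathcal A}_\nu(\boldsymbol z_k)-\boldsymbol z_k\|$, and let $\bar\sigma$ be the average strategy at step $k$. Then
$$\|z^i_k-\bar\sigma\|\le r_k+D\big\|P^\nu-\tfrac1N\mathbf 1\mathbf 1^\top\big\|_\infty.$$
A unilateral deviation moves $\bar\sigma$ by at most $2D/N$, and $J^i$ is $2\|C\|D$-Lipschitz in its second argument. Since $x^i_k$ minimizes $J^i(\cdot,z^i_k)$, the gain from deviating is at most $4\|C\|D(\|z^i_k-\bar\sigma\|+D/N)$. We take $\epsilon_k=4\|C\|Dr_k$.

*Corollary 3.* Each group depends only on earlier groups, so the strategies settle one group at a time, at uniquely determined values. The final signal and average strategy of group $k+1$ are $z_k$ and $y_{k+1}$ from (1), with $f=\mathcal A$. Theorem 2 and (F2) give the claim. ∎

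## Appendix C

For rational $L$ and $\varepsilon$, a list as in Theorem 1 can be found by a terminating search. Enumerate all finite lists of schemes with rational coefficients. For each list, test whether its average residual is at most $\varepsilon$ on $\mathcal I$.

This test is decidable. The list evaluates $f$ at finitely many points. By Kirszbraun's theorem, followed by projection onto $\mathbb B$, prescribed values in $\mathbb B$ at these points come from an $L$-Lipschitz self-mapping of $\mathbb B$ exactly when they satisfy the pairwise Lipschitz inequalities. The test is therefore a first-order statement over the real field, which Tarski's algorithm decides.

The search stops because the proof of Theorem 1 gives a list with accuracy $\varepsilon/2$ on $\mathcal I$, whose coefficients can be approximated by rationals. Part 1 of Theorem 2 holds for any choice of nodes, including a single vertex of $\Delta_p$. Hence the matrix used in that part, and in Corollaries 1–3, can be taken rational and computable.
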